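# Componentwise preconditioning of Newton's method: finite termination, and a threshold at five equations for generic systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplying each equation of a nonlinear system by a nonvanishing function keeps the roots but changes the Newton iterates. We ask whether it can also change the order of convergence near a simple root of an analytic system of $n$ equations. For a generic system with $n\le5$, an analytic, possibly complex-valued, preconditioner makes Newton's method reach the root exactly in at most $n$ iterations. For a generic system with $n\ge6$, every continuously differentiable preconditioner leaves the order exactly two. Smoothness is essential: every real system, of any size, has a Lipschitz preconditioner that gives termination in at most $n$ iterations. We also show that, for fixed parameters and a generic system with $n\ge2$, the diagonal term in Ahmad's $m$-step derivative-free method cannot raise its order $m+1$. All results are local, and the preconditioners we construct depend on the root.

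**Keywords** Systems of nonlinear equations · Nonlinear preconditioners · Multi-step iterative methods · Order of convergence · Finite termination

**Mathematics Subject Classification** 65H10 · 32H50 · 14N05

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $F$ be a map into $\mathbb K^n$ that is analytic near $x^*\in\mathbb K^n$. We assume throughout that $F(x^*)=0$ and that $J=F'(x^*)$ is invertible. A *preconditioner* is a map $G$, defined near $x^*$, whose components do not vanish. It produces the equivalent system
$$Q(x)=G(x)\odot F(x)=0,\tag{1}$$
where $\odot$ is the componentwise product. Write $[\![v]\!]$ for the diagonal matrix with diagonal $v$. Newton's method for (1) is
$$x_{k+1}=x_k-\big(F'+[\![F]\!][\![G]\!]^{-1}G'\big)(x_k)^{-1}F(x_k).\tag{2}$$
One iteration of its $m$-step version is
$$x^{(0)}=x_k,\qquad x^{(j)}=x^{(j-1)}-Q'(x_k)^{-1}Q(x^{(j-1)}),\qquad x_{k+1}=x^{(m)}.\tag{3}$$
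Ahmad [1] derived from (2) the derivative-free method
$$\begin{aligned}
&A=[x_k+\beta F(x_k),x_k;F]+[\![q_1(x_k)\odot q_2(F(x_k))]\!],\\
&x^{(0)}=x_k,\qquad x^{(j)}=x^{(j-1)}-A^{-1}F(x^{(j-1)}),\qquad x_{k+1}=x^{(m)}.
\end{aligned}\tag{4}$$
Here $[\cdot,\cdot;F]$ is a divided difference, $q_1$ and $q_2$ act componentwise, and $q_2(0)=0$. He proved that the order is at least $m+1$. In his experiments the preconditioner changes the accuracy greatly, but never the observed order. This raises a question: **can any choice of preconditioner raise the order?**

For one equation the answer is classical. Newton's method for $f/\sqrt{|f'|}$ is Halley's method, and Gerlach [2] obtained every order with further multipliers. For systems, the preconditioned methods in [3, 4] are shown to converge quadratically, and so is the method of [5], which changes the variables instead. Yoshizawa [6] recently reported experiments in which a scalar order-raising transformation fails in a matrix setting. I know of no earlier result that decides the question over all preconditioners (1) for $n\ge2$.

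For a generic system with $n\ge2$, no single step of (2) can be cubic (Section 2). Consecutive steps can, however, cancel each other's errors. Whether this can be arranged depends on $n$ and on the regularity of $G$.

| System | Preconditioner | Result | Theorem |
|---|---|---|---|
| every real system | a suitable Lipschitz $G$ | (3) terminates in $n$ iterations | 3.1 |
| generic, $n\le5$ | a suitable analytic $G$, possibly complex | (2) terminates in $n$ iterations | 3.2 |
| generic, $n\ge6$ | every $C^1$ map $G$ | (2) has exact order 2 | 3.6 |
| generic, $n\ge2$, with $m,\beta$ fixed | all $C^1$ maps $q_1,q_2$ | (4) has exact order $m+1$ | 3.7 |

It is well known in holomorphic dynamics that the iterates of a map can vanish to higher order than one step predicts; see Favre and Jonsson [7]. The plurisubharmonic limit in Lemma 3.3 is a standard tool of that subject [7, 8]. Our main algebraic ingredient is a dimension bound for quadratic maps with identically singular Jacobian (Lemma 3.4). Such maps have been classified when the rank is small [9]. Our proof uses relations of Clifford type, similar to those that Landsberg [10] found for degenerate systems of quadrics.

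## 2 Proposed preconditioners

Methods (2) and (3) are invariant under affine changes of the unknown. For these methods we use the variable $y=J(x-x^*)$ and write
$$F(y)=y+a(y)+O(\|y\|^3),\qquad a\in\mathcal P_2.$$
Here $\mathcal P_d$ is the space of homogeneous polynomial maps $\mathbb K^n\to\mathbb K^n$ of degree $d$. A statement holds for a *generic* system if it holds whenever $a$ lies outside some proper algebraic subset of $\mathcal P_2$. The higher terms are unrestricted. Put
$$\mathcal L_d=\{y\odot\ell(y):\ell\in\mathcal P_{d-1}\},\qquad\text{so that }\dim\mathcal L_2=n^2 .$$

Let $G$ be $C^1$, which means holomorphic if $\mathbb K=\mathbb C$. Let $L=[\![G(0)]\!]^{-1}G'(0)$. Expanding (2) shows that its iteration map satisfies
$$N(y)=H(y)+o(\|y\|^2),\qquad H(y)=a(y)+y\odot Ly.\tag{5}$$
So the preconditioner selects $H$ in $a+\mathcal L_2$. On the hyperplane $y_i=0$ we always have $H_i=a_i$. A cubic step therefore requires every hypersurface $F_i=0$ to have zero second fundamental form at the root.

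We aim instead at a map $N$ that lowers dimension, sending a neighbourhood of the root into a hypersurface, that hypersurface into a submanifold of codimension two, and so on. For $\mathbb K=\mathbb R$ there is an explicit formula. Let $C$ be the Vandermonde matrix $C_{ki}=i^{k-1}$, $1\le i,k\le n$, and put $z=Cy$. Define
$$\Lambda=\operatorname{diag}\big(0,\ z_1^2,\ z_1^2+z_2^2,\ \dots,\ z_1^2+\dots+z_{n-1}^2\big),\qquad S=C[\![F]\!]^2C^T+\Lambda,$$
$$G(y)=\mathbf 1+[\![F(y)]\!]\,C^TS(y)^{-1}C\,(y-F(y)),\qquad G(0)=\mathbf 1.\tag{6}$$
This $G$ need not be differentiable at the root. Analytic preconditioners for $n\le5$ are constructed in the proof of Theorem 3.2.

## 3 Convergence analysis

Powers of a nonlinear map denote its iterates. We begin with the two termination results.

**Theorem 3.1** *Let $\mathbb K=\mathbb R$ and $n,m\ge1$. Near the root, (6) defines a Lipschitz preconditioner that is analytic off the root, and $Q$ is $C^1$. From every sufficiently close initial guess, (3) reaches the root in at most $n$ iterations.*

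*Proof* We have $S=S_0+O(\|y\|^3)$, where $S_0=C[\![y]\!]^2C^T+\Lambda$ is homogeneous of degree two and positive semidefinite. We claim that $S_0$ is definite for $y\ne0$.

Let $j$ be the first index with $z_j\ne0$, and suppose $\xi^TS_0\xi=0$. Then $\xi_k=0$ for $k>j$, and the polynomial $\pi(t)=\sum_{k\le j}\xi_kt^{k-1}$ satisfies $y_i\pi(i)=0$ for all $i$. If $\pi\neq0$ has degree $d$, then
$$0=\sum_i y_i\,\pi(i)\,i^{\,j-1-d}=\xi_{d+1}z_j\ne0.$$
Hence $\xi=0$, which proves the claim.

It follows that $S^{-1}=O(\|y\|^{-2})$, $G-\mathbf 1=O(\|y\|)$ and $G'=O(1)$. So $G$ is Lipschitz, $Q=y+O(\|y\|^2)$ and $Q'=I+O(\|y\|)$. In a small ball, all steps of (3) are therefore defined and remain in the ball.

Since $C[\![F]\!]^2C^T=S-\Lambda$, formula (6) gives
$$CQ(y)=z-\Lambda S^{-1}C(y-F(y)).$$
Let $E_j=\{z_1=\dots=z_j=0\}$, with $E_0=\mathbb R^n$. On $E_j$ the first $j+1$ diagonal entries of $\Lambda$ vanish together with their gradients. So on $E_j$ the first $j+1$ components of $CQ$ are those of $z$, and the first $j+1$ rows of $CQ'$ are those of $C$.

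If an iteration starts in $E_j$, its first step thus lands in $E_{j+1}$, and its remaining steps stay there. Finally, $E_n=\{0\}$. □

For a complete flag $0=V_0\subset V_1\subset\dots\subset V_n=\mathbb K^n$ of linear subspaces, let
$$\mathcal T_d=\{T\in\mathcal P_d:\ T(V_k)\subset V_{k-1}\text{ for }k=1,\dots,n\}.$$
In the Appendix we exhibit, for each $n\le5$, a real flag, a real $T\in\mathcal T_2$ and an integer $d_0$ such that
$$\mathcal L_d+\mathcal T_d=\mathcal P_d\qquad(d\ge d_0),\tag{7}$$
$$\mathcal L_d+\mathcal T_d+\{T'\psi:\psi\in\mathcal P_{d-1}\}=\mathcal P_d\qquad(d\ge2),\tag{8}$$
$$\mathcal L_2+\mathcal T_2+\{T'\psi-\psi\circ T:\psi\in\mathcal P_1\}=\mathcal P_2.\tag{9}$$
Here $T'\psi$ is the map $y\mapsto T'(y)\psi(y)$. Each of (7) and (8) follows from its lowest degree by multiplication with monomials.

**Theorem 3.2** *Let $n\le5$. A generic system has a complex-analytic preconditioner for which (2) reaches the root in at most $n$ iterations from every sufficiently close initial guess. For real systems with $a$ in a certain nonempty open set, the preconditioner can be taken real.*

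*Proof* **Step 1: quadratic terms.** Let $\Omega$ be the set of $(g,T)\in GL_n\times\mathcal T_2$ for which (7) and (8) hold with the flag $(gV_k)$ and the map $gTg^{-1}$. It is Zariski open and contains the real point found in the Appendix. By (9), the map
$$\Omega\times\mathcal L_2\to\mathcal P_2,\qquad(g,T,\lambda)\mapsto gTg^{-1}+\lambda$$
is a submersion there. Its complex image therefore contains a nonempty Zariski open set, and its real image contains a nonempty open set.

Let $a$ lie in the image. After renaming the flag, we have $a=T+y\odot\ell$ with $T\in\mathcal T_2$ and $\ell\in\mathcal P_1$, and (7) and (8) hold.

**Step 2: a formal iteration map.** We seek a polynomial map $\Psi=y+O(\|y\|^2)$, a series $R=T+R_3+\cdots$ with $R_d\in\mathcal T_d$, and a series $h=\mathbf 1+\ell+\cdots$, such that
$$F'(y)\big(y-N(y)\big)=h(y)\odot F(y),\qquad N=\Psi^{-1}\circ R\circ\Psi.\tag{10}$$
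With $\Psi=y$, $R=T$ and $h=\mathbf 1+\ell$, equation (10) holds through degree two.

Suppose that it holds below degree $d\ge3$. Add $\psi\in\mathcal P_{d-1}$ to $\Psi$, add $r\in\mathcal T_d$ to $R$, and add $\eta\in\mathcal P_{d-1}$ to $h$. Because $2(d-1)>d$, the map $N$ changes by $T'\psi+r$ plus terms of degree greater than $d$. The difference of the two sides of (10) therefore changes by
$$-(T'\psi+r+y\odot\eta)+\text{terms of degree}>d.$$
By (8) we can remove the error in degree $d$. By (7) we can take $\psi=0$ once $d\ge d_0$. This gives a polynomial $\Psi$ and formal series $R$ and $h$.

**Step 3: convergence.** Artin's theorem [11] says that a formal solution $w(z)$, with $w(0)=0$, of real or complex analytic equations $f(z,w)=0$ is matched to any prescribed order by a convergent solution.

Fix $\Psi$ and take $z=\Psi(y)$ as the independent variable. In coordinates adapted to the flag, the $k$th component of $R$ has the form $\sum_{j>k}z_j\theta_{jk}(z)$. Then (10) is an analytic equation in $z$, the $\theta_{jk}$ and $h\circ\Psi^{-1}-\mathbf 1$. So $R$ and $h$ may be taken convergent. Since $R(V_k)\subset V_{k-1}$, we get $N^n=\Psi^{-1}\circ R^n\circ\Psi\equiv0$.

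**Step 4: the preconditioner.** Let $\varphi_s$ be the flow of the vector field $y-N(y)$. Its linear part is the identity, so $\varphi_{-s}(y)\to0$ exponentially fast, uniformly on a small complex ball. Hence
$$b(y)=\int_0^\infty\big(\mathbf 1-h(\varphi_{-s}(y))\big)\,ds$$
is analytic, and $b'(y)(y-N(y))=\mathbf 1-h(y)$. Put $G_i=e^{b_i}$. Then (10) gives $Q'(y)(y-N(y))=Q(y)$. Thus $N$ is the Newton map of $Q$. □

We turn to the negative results. An iteration map $N$ has *exact order* $d$ if, for every $k$, $N^k(y)$ is $O(\|y\|^{d^k})$ but not $o(\|y\|^{d^k})$.

Call a homogeneous map $H$ *nilpotent* if some iterate vanishes identically. The closures $Y_k$ of $H^k(\mathbb C^n)$ are irreducible and decreasing, and they are constant as soon as two consecutive ones agree. So $Y_n=Y_{n+1}$, and $H$ is nilpotent exactly when $H^n\equiv0$. In particular, the nilpotent maps form an algebraic cone.

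**Lemma 3.3** *Let $N(y)=H(y)+o(\|y\|^d)$, where $d\ge2$ and $H\in\mathcal P_d$ is not nilpotent. Then $N$ has exact order $d$. If $N$ is analytic, then for almost every small $y\in\mathbb K^n$ the sequence $d^{-k}\log\|N^k(y)\|$ has a finite negative limit.*

*Proof* Induction gives $N^k(y)=H^k(y)+o(\|y\|^{d^k})$, which proves the first claim.

Let $\mathbb B$ be the complex unit ball and $s_k=\sup_{\mathbb B}\|H^k\|>0$. The set $H^{n+1}(\mathbb B)$ contains a nonempty open subset of $Y_{n+1}=Y_n$, and $H^n(\mathbb C^n)$ is dense in $Y_n$. So some ball $U$ satisfies $H^n(U)\subset H^{n+1}(\mathbb B)$. It follows that $\sup_U\|H^k\|\le s_{k+1}$ for $k\ge n$.

There is $c\ge1$ such that every polynomial map $f$ of degree $D$ satisfies $\sup_{\mathbb B}\|f\|\le c^D\sup_U\|f\|$. Therefore $s_{k+1}\ge c^{-d^k}s_k$, and so $s_k\ge c^{-d^k}s_n$.

Now let $N$ be analytic. Choose $K$ and $r$ with $Kr<1$ and $\|N(y)\|\le K^{d-1}\|y\|^d$ on $r\mathbb B$. The functions
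$$u_k=d^{-k}\log\big(K\|N^k\|\big)$$
are negative, plurisubharmonic and decreasing in $k$. By Cauchy's estimate, the maximum of $\|N^k\|$ on $\|y\|\le r/2$ is at least $(r/2)^{d^k}s_k$. So the maxima of the $u_k$ on this compact ball are bounded below, and $u=\lim u_k$ is not identically $-\infty$.

Such a plurisubharmonic function is finite almost everywhere, both in $\mathbb C^n$ and in $\mathbb R^n$. The real case follows by Fubini's theorem and induction from the fact that a polar subset of $\mathbb R\subset\mathbb C$ has length zero. □

When this limit exists, the computational order of convergence used in [1],
$$\mathrm{COC}_k=\frac{\log(\|F(x_{k+1})\|/\|F(x_k)\|)}{\log(\|F(x_k)\|/\|F(x_{k-1})\|)},$$
tends to $d$.

The next two lemmas are over $\mathbb C$. All sets whose dimensions we count are constructible. We use the theorem on the dimension of fibres and three standard facts.

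- **(D1)** An algebraic cone that meets an $s$-dimensional linear subspace only at $0$ has codimension at least $s$.
- **(D2)** The zero set of a family of polynomials has dimension at most that of the zero set of their top-degree parts.
- **(D3)** An irreducible projective variety of codimension $c$ that lies in no hyperplane lies on at most $\binom{c+1}2$ independent quadrics. This is Castelnuovo's bound; see [12].

**Lemma 3.4** *Consider the maps $H\in\mathcal P_2$ that have linearly independent components and satisfy $\det H'\equiv0$. They form a set of codimension at least $n^2-n$, and of codimension greater than $n^2-n$ if $n\ge5$.*

*Proof* Let $W$ be the span of the components of $H$, regarded as symmetric bilinear forms. The hypothesis depends only on $W$. We may therefore count codimension either in $\mathcal P_2$ or in the Grassmannian of $n$-dimensional spaces of forms, which has dimension $n\binom n2$.

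**Step 1: the structure at a general point.** For every $x\in\mathbb C^n$, the space $\Xi_x=\{q\in W:q(x,\cdot)=0\}$ is nonzero. Over the open set where their dimension is least, these spaces form a vector bundle. Let $\rho\ge1$ be the largest rank of a form in this bundle, and put $p=n-\rho$.

Take a general $x$ and a form $q\in\Xi_x$ of rank $\rho$. Write $q=u_1^2+\dots+u_\rho^2$ with linear forms $u_i$. Let $P=\ker q$, so that $x\in P$ and $\dim P=p$. Put
$$W_0=\{w\in W:\ w(x,P)=0\}.$$

For $v\in\mathbb C^n$, extend $q$ to an analytic section $q_s\in\Xi_{x+sv}$. Differentiation gives $\dot q_0(x,\cdot)=-q(v,\cdot)$. Hence there are $w_1,\dots,w_\rho\in W_0$ with $w_i(x,\cdot)=u_i$.

Moreover, every $w\in W_0$ occurs as some $\dot q_0$. Indeed, choose $v$ with $w(x,\cdot)=-q(v,\cdot)$. Then $w-\dot q_0\in\Xi_x$, and we add to $q_s$ the product of $s$ with a section through $w-\dot q_0$.

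So let $q_s=q+sw+s^2\tilde w+\cdots$, with $\tilde w\in W$. Since $q_s$ has rank at most $\rho$, its Schur complement on $P$ vanishes. The coefficient of $s$ gives $w|_P=0$. For $v\in P$ we can therefore write $w(v,\cdot)=\sum_jc_j(v)u_j$, and the coefficient of $s^2$ gives $\sum_jc_j(v)^2=\tilde w(v,v)$.

Define $\rho\times\rho$ matrices $X(v)$, linear in $v\in P$, by $w_i(v,\cdot)=\sum_jX(v)_{ij}u_j$. Then $X(x)=I$. By polarization in $w$, every entry of $X(v)X(v)^T$ is a quadratic form in $v$ that belongs to $W|_P$.

For $v\in P$, the functional $w\mapsto w(v,v)$ on $W$ vanishes on $W_0$. By the definition of $W_0$, there is thus $v^*\in P$ with $w(v,v)=w(x,v^*)$ for all $w\in W$. Applied to the entries of $X(\cdot)X(\cdot)^T$, this gives
$$2X(v)X(v)^T=X(v^*)+X(v^*)^T.\tag{11}$$

For a general pair $(x,x')$, there is also $q'\in\Xi_{x'}$ of rank $\rho$ with $q'(x,x)\ne0$. The forms $q,w_1,\dots,w_\rho,q'$ are linearly independent, so $p\ge2$. Complete them to a basis of $W$ with $w'_1,\dots,w'_{p-2}$.

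The space $W|_P$ is spanned by the restrictions of the $p-1$ forms $q',w'_1,\dots,w'_{p-2}$. So some nonzero $z\in P$ satisfies $w(x,z)=0$ for all $w\in W$. It is independent of $x$ because $q'(x,x)\neq0$. As above,
$$X(z)+X(z)^T=0.\tag{12}$$
The vectors $z$ and $v^*$ can be chosen from a knowledge of $x$ and $W|_P$ alone.

**Step 2: the case $p\ge3$.** For each $W$, Step 1 works for a dense open set of pairs $(x,x')$. It therefore suffices to fix $(x,x')$ and to count the spaces $W$ for which Step 1 works at this pair.

Up to scale, each of $q$ and $q'$ depends on
$$\kappa=(p-1)\rho+\tbinom{\rho+1}2-1=\tbinom n2-\tbinom p2-1$$
parameters. Fix them, along with the $u_i$ and a complement of $P$. The $w'_j$ depend on $(p-2)\binom{n+1}2$ parameters. Once they are fixed, so is $W|_P$.

Take a basis of $P$ that starts with $x,z$. The linear map $X$ is given by $p-1$ unknown matrices, which satisfy (11) and (12). The top-degree parts of these equations say that each unknown matrix $Y$ satisfies $YY^T=0$, and that the first one is skew.

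A matrix with $YY^T=0$ has an isotropic row space of some dimension $j\le\rho/2$. Isotropic $j$-spaces depend on $j(\rho-j)-\binom{j+1}2$ parameters. So these matrices form a set of dimension at most
$$\max_{j\le\rho/2}\Big(j(\rho-j)-\tbinom{j+1}2+j\rho\Big)\le\tfrac58\rho^2-\tfrac14\rho.$$
For skew matrices the term $j\rho$ is replaced by $\binom j2$, which gives $j(\rho-j-1)\le(\rho-1)^2/4$. There are at least two unknown matrices. By (D2), $X$ depends on at most $(p-1)\rho^2-\theta$ parameters, where
$$\theta=\tfrac98\rho^2+\tfrac34\rho-\tfrac14.$$

The $w_i$ are determined by $X$ and by their restrictions to the complement of $P$, which add $\rho\binom{\rho+1}2$ parameters. Each $W$ is counted with at least $n(p-2)+\rho$ redundant parameters: the $w'_j$ can move in $W$, and multiples of $q$ can be added to the $w_i$. The dimension in the Grassmannian is thus at most
$$(\rho+2)\kappa+(p-2)\tbinom n2-\theta .$$
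So the codimension is at least $(\rho+2)\big(\binom p2+1\big)+\theta$. As $n=p+\rho$, this exceeds $n^2-n$ by
$$\tfrac18\rho^2+\Big(\tbinom p2-2p+\tfrac{11}4\Big)\rho+\tfrac74\ \ge\ \tfrac18\rho^2-\tfrac14\rho+\tfrac74>0 .$$

**Step 3: the case $p=2$.** Let $Z=H^{-1}(0)$, and write $H(v)=B(v,v)$ with $B$ symmetric and bilinear.

*(a) Suppose that $Z+Z$ is dense in $\mathbb C^n$.* Then $Z_1+Z_2$ is dense for two irreducible components of $Z$, possibly equal. Order them so that $\alpha=\dim Z_1\ge\dim Z_2\ge n-\alpha$. Let $\sigma\ge\alpha$ be the dimension of the span of $Z_1$.

By (D3), $\alpha\sigma-\binom\alpha2$ general points of $Z_1$ impose independent conditions on quadrics. The set $Z_2$ projects densely to $\mathbb C^n/\operatorname{span}Z_1$. So the conditions stay independent when we add $\binom{n-\sigma+1}2$ general points of $Z_2$.

Consider all tuples $(H,z_1,\dots,z_s)$ in which the $z_i$ are zeros of $H$ that impose independent conditions. For each $s$, they form a set of dimension at most $\dim\mathcal P_2$, since each point adds $n$ parameters and $n$ linear conditions. The codimension of our maps $H$ is therefore at least the dimension of their fibres, which is at least
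$$\alpha\Big(\alpha\sigma-\tbinom\alpha2\Big)+(n-\alpha)\tbinom{n-\sigma+1}2 .$$
This is nondecreasing in $\sigma$ for $\alpha\le\sigma\le n$, because $\alpha\ge n/2$. At $\sigma=\alpha$ it equals $\alpha\binom{\alpha+1}2+(n-\alpha)\binom{n-\alpha+1}2$. By convexity it is at least
$$\tfrac18n^2(n+2)=n^2-n+\tfrac18n(n-2)(n-4).$$
The last term is always greater than $-1$, and it is positive for $n\ge5$. Since codimensions are integers, this suffices.

*(b) Suppose that $Z+Z$ is not dense.* In Step 1 we have $P=\operatorname{span}(x,z)$, and $W|_P$ is spanned by $q'|_P$. If $q'(z,z)\ne0$, then $q'|_P$ is nondegenerate and $x\in Z+Z$. So for general $x$ we have $H(z)=0$ as well as $B(z,x)=0$.

The set $\{(x,z):z\in Z\setminus0,\ B(z,x)=0\}$ therefore has an irreducible component of dimension at least $n+1$ that dominates the $x$-space. Let $Z_1$ be the closure of its projection to the $z$-space. Put $\alpha=\dim Z_1$, and let $\tau=\dim\ker B(z,\cdot)$ for general $z\in Z_1$. Then $\alpha+\tau\ge n+1$.

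This kernel contains the tangent space of $Z_1$ at $z$. If the two were equal, a general $x$ would be tangent to the cone $Z_1$, and so would lie in the closure of $Z_1+Z_1$. Hence $\tau\ge\alpha+1$.

Consider tuples $(H,z_1,\dots,z_\alpha)$ in which the $z_j$ are linearly independent, $H(z_j)=0$ and $\operatorname{rank}B(z_j,\cdot)\le n-\tau$. Fix the $z_j$ and complete them to a basis $z_1,\dots,z_n$. For each $j\le\alpha$, the equation $H(z_j)=0$ imposes $n$ conditions. The rank bound on the $n\times(n-j)$ matrix $(B(z_j,z_l))_{l>j}$ imposes $\tau(\tau-j)$ more. All these conditions involve disjoint sets of coefficients of $B$.

The tuples thus form a set of dimension at most $\dim\mathcal P_2-\tau\sum_{j\le\alpha}(\tau-j)$. The fibres over our maps $H$ have dimension at least $\alpha^2$. So the codimension is at least
$$\alpha^2+\tau\sum_{j=1}^\alpha(\tau-j)=(\alpha+\tau-1)(\alpha+\tau-2)+1+(\alpha-1)\Big(\tau^2-\tfrac12\tau(\alpha+6)+3\Big).$$
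Since $\alpha\le\tau-1$, the last bracket is at least $\frac12(\tau-2)(\tau-3)\ge0$. The codimension is therefore at least $n(n-1)+1$. □

**Lemma 3.5** *For $n\ge6$, the nilpotent maps have codimension greater than $n^2$ in $\mathcal P_2$.*

*Proof* Call this codimension $\nu_n$, so that $\nu_1=1$.

Suppose first that the components of a nilpotent $H$ are linearly dependent. Then $H$ maps into a hyperplane, and its restriction to that hyperplane is nilpotent. Such maps have codimension at least
$$\tbinom{n+1}2+\nu_{n-1}-(n-1)=\nu_{n-1}+\tbinom n2+1.$$

Suppose next that the components are independent. A nilpotent map is not dominant, so Lemma 3.4 applies. The maps with the same span of components as $H$ are the maps $gH$ with $g\in GL_n$.

Choose $v_1,\dots,v_n$ such that the vectors $H(v_i)$ form a basis. The matrices $g$ defined by $gH(v_i)=\lambda_iv_i$, for $\lambda\in\mathbb C^n$, form an $n$-dimensional linear space. In this space $gH$ is nilpotent only for $\lambda=0$. By (D1), nilpotency imposes at least $n$ conditions on $g$. These maps therefore have codimension at least $n^2$, and at least $n^2+1$ if $n\ge5$.

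The two cases give $\nu_2\ge3$, $\nu_3\ge7$, $\nu_4\ge14$ and $\nu_5\ge25$. For $n\ge6$, induction gives
$$\nu_n\ge\min\Big\{(n-1)^2+\tbinom n2+1,\ n^2+1\Big\}=n^2+1.\qquad\square$$

**Theorem 3.6** *Let $n\ge6$. For a generic system, (2) has exact order two with every $C^1$ preconditioner. With every analytic preconditioner, $\mathrm{COC}_k\to2$ for almost every sufficiently close initial guess.*

*Proof* Let $\mathcal N$ be the set of complex nilpotent quadratic maps. By Lemma 3.5 and $\dim\mathcal L_2=n^2$, the set $\mathcal N+\mathcal L_2$ lies in a proper algebraic subset of $\mathcal P_2$. Its real points lie in a proper real algebraic subset. If $a$ is outside this subset, the map $H$ in (5) is not nilpotent for any $L$. Apply Lemma 3.3. □

Method (4) has fewer free parameters, and its threshold is lower. We allow either the integral or the coordinatewise divided difference of [1], the latter extended by continuity. Since (4) is not affine invariant, *generic* now refers to the pair $(F'(x^*),F''(x^*))$.

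**Theorem 3.7** *Fix $n\ge2$, $m\ge1$ and $\beta$. For a generic system, (4) has exact order $m+1$ for all componentwise $C^1$ maps $q_1,q_2$ with $q_2(0)=0$. If they are analytic, then $\mathrm{COC}_k\to m+1$ for almost every sufficiently close initial guess.*

*Proof* Put $e=x-x^*$, and write $J^{-1}F(x)=e+B(e,e)+O(\|e\|^3)$ with $B$ symmetric. Then $J^{-1}A=I+M(e)+o(\|e\|)$, where
$$M(e)w=2B(e,w)+\tilde B(\beta Je,w)+J^{-1}(\gamma\odot Je\odot w).$$
Here $\gamma\in\mathbb K^n$ is determined by $q_1(x^*)$ and $q_2'(0)$. The bilinear map $\tilde B$ comes from the divided difference and depends linearly on $B$. Induction on the steps shows that the iteration map is $H(e)+o(\|e\|^{m+1})$, with
$$H(e)=M(e)^{m-1}\big(M(e)e-B(e,e)\big).$$

We work over $\mathbb C$. Let $s=\binom{n+1}2$, and choose $v_1,\dots,v_s$ whose tensor squares form a basis of the symmetric tensors. The maps $B$ with $B(v_i,v_i)=\lambda_iv_i$, for $\lambda\in\mathbb C^s$, form an $s$-dimensional linear space $\mathcal E$.

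First let $\gamma=0$. Then $H$ is homogeneous in $B$ and polynomial in $J$, so it also makes sense at $J=0$. There, for $B\in\mathcal E$, we have $H(v_i)=2^{m-1}\lambda_i^mv_i$. So no nonzero $B\in\mathcal E$ gives a nilpotent $H$ at $J=0$. Since $\mathbb P\mathcal E$ is projective, the same holds for all $J$ in a nonempty Zariski open set. For these $J$, (D1) shows that nilpotency imposes at least $s$ conditions on $B$.

For arbitrary $\gamma$, view the coefficients of $H^n$ as polynomials in $B$. Their parts of the highest possible degree are the coefficients obtained for $\gamma=0$. By (D2), the same bound $s$ holds for every $\gamma$ and every invertible $J$ in this open set.

The vector $\gamma$ has only $n<s$ entries. So for generic $(J,B)$, no $\gamma$ makes $H$ nilpotent. Apply Lemma 3.3. □

## 4 Worked examples

For two equations, termination needs no genericity assumption, and the preconditioner is real when the system is real. Since $F_1,F_2$ are local coordinates, we can write
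$$y_1-y_2=b_1F_1-b_2F_2$$
with $b_1,b_2$ analytic and $b_i(0)=1$. Define
$$s(t)=\frac{t-(b_1F_1)(t,t)}{(F_1F_2)(t,t)},\qquad G_1=b_1+s(y_1)F_2,\qquad G_2=b_2+s(y_1)F_1 .$$
The function $s$ is analytic at $0$. We have $Q_1-Q_2=y_1-y_2$, so the first Newton step lands on the line $y_1=y_2$. On that line $Q(t,t)=(t,t)$, so the second step lands on the root.

As an instance, take Problem 1 of [1] with $n=2$, in the form coded in its appendix:
$$F_1=x_1^2x_2-1,\qquad F_2=x_2^2x_1-1,\qquad x^*=(1,1).$$
Both curves $F_i=0$ have nonzero curvature at the root, so no $C^1$ preconditioner makes one step cubic. Now take
$$G_i=\frac1{x_1x_2}\left(1+\frac{(1+x_1+x_2)\,F_{3-i}}{(1+x_1+x_1^2)(1+x_2+x_2^2)}\right),\qquad i=1,2.$$
Direct substitution gives $Q_1-Q_2=x_1-x_2$ and $Q_1(t,t)=Q_2(t,t)=3(t-1)$. The second iterate of (2) is therefore exactly $(1,1)$ whenever both steps are defined.

For generic systems with $n\le5$, a gain in order does not require the full series of Theorem 3.2. By Step 1 of its proof, some constant matrix $L$, possibly complex, makes $a+y\odot Ly$ nilpotent. With the componentwise exponential $G=\exp(Ly)$, formula (5) gives $N^n(y)=O(\|y\|^{2^n+1})$. The R-order is then at least $(2^n+1)^{1/n}>2$.

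## 5 Conclusions

If complex values are allowed, an analytic componentwise preconditioner can raise the order of Newton's method on a generic system exactly when $n\le5$. In that range it can also remove the error completely. The threshold comes from comparing the $n^2$ first derivatives of the preconditioner with the number of conditions for a quadratic map to be nilpotent. At $n=5$ both numbers are 25. Lipschitz preconditioners escape this count in every dimension, while the diagonal term of (4) is generically too restrictive already for two equations.

These theorems describe the limits of preconditioning. They do not give a practical solver, because the constructions use the root. Two questions are not settled here: whether real analytic preconditioners suffice for all generic real systems with $3\le n\le5$, and where the threshold lies for (3) with $m\ge2$.

## 6 Appendix

We prove (7)–(9) for $n\le5$. Identify a vector with the polynomial $y_0+y_1t+\dots+y_{n-1}t^{n-1}$ that interpolates it at the nodes $\varepsilon,2\varepsilon,\dots,n\varepsilon$. In this section the $y_j$ denote these coefficients. The product $\odot$ becomes multiplication modulo $\prod_i(t-i\varepsilon)$.

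Let $V_k$ consist of the polynomials of degree less than $k$. As modules over the polynomials in $y_0,\dots,y_{n-1}$, the sum $\bigoplus_d\mathcal T_d$ is generated by the maps $y_jt^k$ with $k<j$, and $\bigoplus_d\mathcal L_d$ is generated by the maps $y\odot t^i$.

**Proof of (7).** Let $\varepsilon\ne0$, and let $y\ne0$ be a complex polynomial of degree $j$. The values at $y$ of the generators of $\mathcal L$ span all vectors supported on the nodes where $y\ne0$. There are at most $j$ other nodes. The values of the generators of $\mathcal T$ span $V_j$, whose elements take arbitrary values at these other nodes. So the quotient module is supported at the origin. By the Nullstellensatz it vanishes in all large degrees.

**The quotient in degree two.** Conditions (8) and (9) are rank conditions, polynomial in $\varepsilon$ and $T$. If each holds for some $T\in\mathcal T_2$ at $\varepsilon=0$, then both hold for a common real $T$ and a real $\varepsilon\neq0$. So we compute modulo $t^n$.

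Let $[abk]$ be the class of $y_ay_bt^k$ modulo $\mathcal L_2+\mathcal T_2$. It is symmetric in $a,b$, and it is zero if $\max(a,b)>k$ or $k\ge n$. The relations are
$$\sum_{j\ge0}[a,\,j,\,i+j]=0\qquad(0\le a,i<n).$$
They express each $[0bk]$ and each $[akk]$ through symbols with a larger last index. For $n=5$ the quotient is therefore spanned by the ten symbols
$$[112],\ [113],\ [114],\ [123],\ [124],\ [134],\ [223],\ [224],\ [234],\ [334].$$
The relations give $[034]=[044]=0$ and
$$\begin{aligned}
[013]&=-[114], & [023]&=-[124],\\
[033]&=-[134], & [133]&=-[234],\\
[022]&=-[123]-[224], & [122]&=-[223]-[234],\\
[222]&=[334], & [111]&=[223]+2[234],\\
[001]&=[113]+2[124], & [011]&=-[112]-[123]-[134],\\
[000]&=[112]+2[123]+2[134]+[224].
\end{aligned}$$
We use the linear maps $\psi_{ij}=y_it^j$ with $i<j$. For these, $T'\psi_{ij}=y_i\,\partial T/\partial y_j$ and $\psi_{ij}\circ T=T_it^j$, where $T_i$ is the coefficient of $t^i$ in $T$.

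**Proof of (8) for $n=5$.** Take $T=y_0y_1+y_0y_2t+y_2y_3t^2+y_1y_4t^3$. The classes of $T'\psi_{ij}$ are as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=0$ | $[000]$ | $[001]$ | $[022]$ | $[013]$ |
| $i=1$ | | $[011]$ | $[122]$ | $[113]$ |
| $i=2$ | | | $[222]$ | $[123]$ |
| $i=3$ | | | | $[133]$ |

The last column yields $[114]$, $[113]$, $[123]$ and $[234]$. The third column then yields $[224]$, $[223]$ and $[334]$. The first two columns yield $[124]$, $[112]+[134]$ and $[112]+2[134]$. So all ten symbols lie in the span.

**Proof of (9) for $n=5$.** Take $T=y_1^2+y_2^2t+\delta y_0y_3t^2+\delta y_0y_4t^3$. Divide the classes of $T'\psi_{ij}-\psi_{ij}\circ T$ by $\delta$ when $i\ge2$, and let $\delta\to0$. The limits are as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=0$ | $-[111]$ | $-[112]$ | $-[113]$ | $-[114]$ |
| $i=1$ | | $-[222]$ | $-[223]$ | $-[224]$ |
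| $i=2$ | | | $[022]-[033]$ | $[023]-[034]$ |
| $i=3$ | | | | $[033]-[044]$ |

The first two rows yield $[112]$, $[113]$, $[114]$, $[334]$, $[223]$, $[224]$ and $[234]$. The remaining entries yield $[124]$, $[134]$ and then $[123]$. So (9) holds for small $\delta\ne0$.

**Smaller $n$.** Delete from both maps $T$ every term with an index at least $n$. Keep the columns $j<n$, and set to zero every symbol whose last index is at least $n$. For $n=4$ the quotient is spanned by $[112]$, $[113]$, $[123]$ and $[223]$, and each truncated table yields all four. For $n=3$ it is spanned by $[112]$, which both tables yield. For $n\le2$ it is zero. □

## References

1. Ahmad, F.: Multi-step derivative-free preconditioned Newton method for solving systems of nonlinear equations. SeMA J. **75** (2018)
2. Gerlach, J.: Accelerated convergence in Newton's method. SIAM Rev. **36**, 272–276 (1994)
3. Wu, X.: Note on the improvement of Newton's method for systems of nonlinear equations. Appl. Math. Comput. **189**, 1476–1479 (2007)
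4. Hueso, J.L., Martínez, E., Torregrosa, J.R.: Modified Newton's method for systems of nonlinear equations with singular Jacobian. J. Comput. Appl. Math. **224**, 77–83 (2009)
5. Burachik, R.S., Caldwell, B.I., Kaya, C.Y.: A generalized multivariable Newton method. arXiv:2103.14774 (2021)
6. Yoshizawa, S.: Halley's method for rectangular matrix variables and the matrix Schwarzian derivative. arXiv:2609.06592 (2026)
7. Favre, C., Jonsson, M.: Eigenvaluations. Ann. Sci. École Norm. Sup. **40**, 309–349 (2007)
8. Hubbard, J.H., Papadopol, P.: Superattractive fixed points in $\mathbb C^n$. Indiana Univ. Math. J. **43**, 321–365 (1994)
9. de Bondt, M.: Quadratic polynomial maps with Jacobian rank two. arXiv:1601.00579 (2016)
10. Landsberg, J.M.: On degenerate secant and tangential varieties and local differential geometry. Duke Math. J. **85**, 605–634 (1996)
11. Artin, M.: On the solutions of analytic equations. Invent. Math. **5**, 277–291 (1968)
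12. Zak, F.L.: Projective invariants of quadratic embeddings. Math. Ann. **313**, 507–545 (1999)
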